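\documentclass{article}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tran}{{\mathsf{T}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\amb}{\operatorname{amb}}
\newcommand{\srk}{\operatorname{srk}}
\newcommand{\rank}{\operatorname{rank}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Approximate Identifiability of Typical HMMs\\ with Many Aliased States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hidden Markov model (HMM) with aliased states is generically non-identifiable: if its transition probabilities are positive, a continuum of other HMMs has the same output law. In this paper we ask how far apart these HMMs are. For a uniformly random $n\times n$ transition matrix, the answer is governed by the probability $\rho$ that two random states have the same output distribution. With overwhelming probability, and for all aliasing patterns at once, every equivalent $n$-state HMM is within $O(\rho\log^3 n)$ of a relabeling of the true one, in average $\ell_1$ distance between transition distributions. Conversely, for each pattern, there is typically an equivalent HMM at a distance of order at least $\rho-1/n$. When the states are divided evenly among $m\le n/2$ outputs, the ambiguity is therefore $1/m$ up to logarithmic factors. Thus $m\gg\log^3 n$ outputs determine almost all of a typical hidden chain, although every state is aliased and no transition is forbidden.
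\end{abstract}

\section{Introduction}

Two states of an HMM are \emph{aliased} if they have the same output distribution. This happens whenever a system has more configurations than its sensor can resolve. An ion channel, for example, may have many conformations but few conductance levels \citep{kienker,siekmann}. Any many-to-one function of a Markov chain is another example \citep{blackwell,gilbert}. As the fitted transition probabilities are often given a physical meaning, two questions arise:
\begin{itemize}
\item[]\emph{Identifiability.} Is the transition matrix the only one, apart from its relabelings, that is compatible with the output law?
\item[]\emph{Ambiguity.} If it is not, how different can a compatible matrix be?
\end{itemize}

The first question has been studied at length. HMMs with unconstrained outputs are generically identifiable \citep{allman}, whereas deciding the identifiability of a given family is computationally hard \citep{zubia}. Equivalent models of full rank are related by similarity transformations \citep{gilbert,kienker,ito,vanluyten}, and the difficulty is to determine which transformations keep the transition matrix non-negative. \citet{weiss} solved this problem for exactly two aliased states, by describing the \emph{feasible region} of such transformations. They noted that an aliased HMM with positive transitions is never identifiable, so that non-identifiability is the generic case.

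This leaves the second question, for which we know of no previous bounds in the generic case. Quantitative recovery guarantees, such as the recent ones of \citet{pham}, deteriorate as output distributions approach each other. Non-negativity is known to make matrix factorizations unique under a ``sufficiently scattered'' condition \citep{huang14}, which has been applied to the emission matrix of an HMM \citep{huang18}. That condition requires zero entries and factors of full rank. Here the transition matrix has no zeros, and the emission matrix has rank as small as a power of $\log n$.

\paragraph{Main results.}
We determine the ambiguity of a typical aliased HMM. Let the transition matrix be uniform among all stochastic matrices, and let $\rho$ be the probability that two independent uniformly chosen states share their output distribution. First, we prove that outside a set of probability $n^{-n}$, every equivalent HMM is within $O(\rho\log^3n)$ of a relabeling of the true one (Theorem~\ref{thm:upper}). The bound covers the whole feasible region, including any components far from the identity. It does not require a single non-aliased state, and the aliasing pattern may be chosen after seeing the matrix. Second, we prove a lower bound of order $\rho-1/n$ (Theorem~\ref{thm:lower}). The bounds match up to the factor $\log^3 n$ whenever $\rho\ge2/n$, and in particular whenever all states are aliased. At the other extreme, a single aliased pair, we find the limit law of the feasible region of \citet{weiss}.

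The main tool is a rigidity property of log-concave pairs with nearly exponential marginals (Lemma~\ref{lem:pair}). We combine it with the idea, due to \citet{anderson} and going back to \citet{frieze}, that low order moments identify the coordinates of a simplex.

\section{Definitions \& Problem Setup}

\paragraph{Notation.}
We write $\one$ for the all-ones vector, $J=\one\one^\tran$, and $|v|$ for the Euclidean norm. The operator, Frobenius and nuclear norms are $\|M\|$, $\|M\|_F$ and $\|M\|_*$, while $\|M\|_1=\sum_{ij}|M_{ij}|$. For a random variable, $\|\xi\|_2^2=\E\xi^2$, and $h(\xi)$ is the relative entropy of its law with respect to the standard exponential law. Positive and negative parts are denoted by $x_+,x_-\ge0$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $a\lesssim b$ means $a\le Cb$.

\paragraph{Aliased HMMs.}
An HMM $H$ has states $[n]$, a column-stochastic transition matrix $A$, and an output density $f_{\theta_i}$ for each state $i$. All HMMs are started from a stationary distribution $\pi$. Two HMMs are \emph{equivalent} if their output sequences have the same law.

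The \emph{aliasing pattern} is the partition of $[n]$ into classes of states with equal output parameters. Let the class sizes be $k_1,\dots,k_m$, and put
\[
g=\sum_{a=1}^m k_a^2,\qquad \rho=\frac{g}{n^2}\in\Big[\frac1n,1\Big].
\]
A \emph{relabeling} is a permutation matrix $\Pi$ that preserves each class. We compare transition matrices by the average $\ell_1$ distance between their columns,
\[
d(A,A')=\min_{\Pi}\frac1n\,\|A'-\Pi^\tran A\Pi\|_1\in[0,2].
\]

\paragraph{Assumptions.}
Let $\cP$ be the polytope of column-stochastic $n\times n$ matrices. Let $\nu$ be Lebesgue measure on its affine hull, normalized so that $\nu(\cP)=1$.
\begin{itemize}
\item[(\textbf{A1})] Any finitely many distinct members of the output family $\{f_\theta\}$ are linearly independent.
\item[(\textbf{A2})] The matrix $A$ is drawn uniformly from $\cP$.
\end{itemize}
Assumption (A1) holds for Gaussian and for deterministic outputs. Under (A2), the probability of a property is the fraction of all transition matrices that have it.

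\section{The Feasible Region}
\label{sec:feas}

Let $\cG$ be the group of invertible matrices $S$ that are block diagonal with respect to the aliasing pattern and satisfy $\one^\tran S=\one^\tran$. The \emph{feasible region} and the \emph{ambiguity} of $A$ are
\[
\Gamma(A)=\{S\in\cG: S^{-1}AS\ge0\},
\qquad
\amb(A)=\sup_{S\in\Gamma(A)}d(A,S^{-1}AS).
\]
The next lemma shows that $\amb(A)$ accounts for all equivalent models. It is a form of the classical equivalence theorem cited above. Proofs not given in the text appear in the appendices.

\begin{lemma}
\label{lem:equiv}
Assume (A1) and $m\ge2$. For almost every $A\in\cP$, the HMMs with at most $n$ states that are equivalent to $H$ are, up to the order of their states, those with the same output parameters as $H$ and a transition matrix $S^{-1}AS$ with $S\in\Gamma(A)$.
\end{lemma}

If $A>0$, then $\Gamma(A)$ contains a neighborhood of the identity in $\cG$. Its dimension is thus $g-n=n^2(\rho-1/n)$.

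\paragraph{Two aliased states.}
When only the states $n-1$ and $n$ are aliased, the nontrivial block of $S$ has columns $(\tau_{n-1},1-\tau_{n-1})^\tran$ and $(\tau_n,1-\tau_n)^\tran$. The region $\Gamma_H\subset\R^2$ of \citet{weiss} is the part of $\Gamma(A)$ with $\tau_{n-1}>\tau_n$. It is typically small.

\begin{proposition}
\label{prop:two}
Assume (A2), with exactly two aliased states. With probability tending to one as $n\to\infty$, the region $\Gamma_H$ is a rectangle. Moreover, $n(\Gamma_H-(1,0))$ converges in distribution to $[-\xi_1,\xi_2]\times[-\xi_3,\xi_4]$, where the $\xi_i$ are independent standard exponentials.
\end{proposition}

In this case each non-aliased state puts linear constraints on $S$ or on $S^{-1}$. When all states are aliased, every entry of $S^{-1}AS$ involves unknown blocks on both sides, and a different argument is needed.

\section{Approximate Identifiability}
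\label{sec:main}

\begin{theorem}
\label{thm:upper}
Assume (A2) and $n\ge2$. With probability at least $1-n^{-n}$, simultaneously for all aliasing patterns,
\[
\amb(A)\le C\rho\log^3 n .
\]
\end{theorem}

\begin{theorem}
\label{thm:lower}
Assume (A2). For every $\epsilon>0$ there are $c_\epsilon>0$ and $n_\epsilon$ such that for all $n\ge n_\epsilon$ and every aliasing pattern, with probability at least $1-\epsilon$,
\[
\amb(A)\ge c_\epsilon\,(\rho-1/n).
\]
\end{theorem}

For $m\le n/2$ classes of equal size, the two theorems give
\[
\frac{c_\epsilon}{2m}\le\amb(A)\le\frac{C\log^3n}{m}.
\]
Hence the ambiguity stays bounded away from zero for a fixed number of outputs, and vanishes once $m\gg\log^3n$. We do not know whether the logarithmic factor can be removed.

\subsection{Upper bound}
\label{sec:upper}

\paragraph{Outline.}
We fix the transformation and study the matrices for which it is feasible. These form a convex set. If this set has non-negligible volume, then the entries of both $nA$ and $nS^{-1}AS$ resemble independent exponentials on it. We show that this forces the two matrices to be close, and then take a union bound over $S$.

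To leave room for discretization, define for $S\in\cG$
\[
A^S=\frac{S^{-1}AS+n^{-4}J}{1+n^{-3}},
\qquad
K_S=\{A\in\cP: A^S\in\cP\}.
\]

\paragraph{Two entries.}
The first step compares one entry of $nA$ with one entry of $nA^S$.

\begin{lemma}
\label{lem:pair}
There is an absolute $\epsilon_0>0$ with the following property. Let $(\xi,\xi')$ have a log-concave law, and let $h=h(\xi)+h(\xi')$. If $h\le\epsilon_0$ and $\|\xi-\xi'\|_2\le\epsilon_0$, then for some $\lambda\in\R$,
\[
\|\xi'-\lambda\xi\|_2\lesssim h
\qquad\text{and}\qquad
(\lambda-1)^2\lesssim h .
\]
\end{lemma}

The first bound is linear in $h$. This is why Theorem~\ref{thm:upper} has $\rho$ rather than $\sqrt\rho$.

\paragraph{A fixed transformation.}
For a linear operator $M$ with singular values $s_i(M)$, define its \emph{soft rank} by
\[
\srk(M)=\min_{M_0}\big\{\|M-M_0\|_F^2+\rank M_0\big\}=\sum_i\min\{s_i(M)^2,1\}.
\]
Let $\Pi_S$ be a relabeling that minimizes $\srk(S^{-\tran}\otimes S-\Pi\otimes\Pi)$, and put
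\[
F_S(A)=n\,(A^S-\Pi_S^\tran A\Pi_S).
\]
Note that $\Pi_S$ does not depend on $A$, so $F_S$ is affine.

\begin{lemma}
\label{lem:core}
For every $S\in\cG$ and every log-concave probability measure $\mu$ on $K_S$,
\[
\E_\mu\|F_S(A)\|_1\lesssim\Big(\KL(\mu\,\|\,\nu)+\big|\log|\det S|\big|+n\Big)\log n .
\]
\end{lemma}

Since this holds for all log-concave $\mu$, it can be turned into a tail bound.

\begin{lemma}
\label{lem:tail}
Let $S\in\cG$, and let $p\ge n+\big|\log|\det S|\big|$ be an integer. Then
\[
\nu\big\{A\in K_S:\|F_S(A)\|_1>Cp\log^2n\big\}\le e^{-p}.
\]
\end{lemma}

\paragraph{All transformations.}
The group $\cG$ is not compact. However, the volume of $K_S$ decays faster than the group grows, so finitely many transformations suffice.

\begin{lemma}
\label{lem:net}
Let $n$ be sufficiently large and $\max_ak_a\le n/100$. There is a set $\cN_0\subset\cG$ with $\log|\cN_0|\lesssim g\log n$, whose elements satisfy $\big|\log|\det S|\big|\lesssim g\log n$, such that the following holds with probability at least $1-n^{-3g}$. For every $S\in\Gamma(A)$ there is $S'\in\cN_0$ with $A\in K_{S'}$ and $\|A^{S'}-S^{-1}AS\|_1\le1/n$.
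\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Since $d\le2$, the bound is trivial if $n$ is bounded or $\max_ak_a>n/100$. Fix any other pattern. Apply Lemma~\ref{lem:tail} to each $S'\in\cN_0$ with $p=\lceil C_1g\log n\rceil$, where $C_1$ is large enough that the lemma applies and $|\cN_0|e^{-p}\le n^{-3g}$. By Lemma~\ref{lem:net}, with probability at least $1-2n^{-3g}$, every $S\in\Gamma(A)$ satisfies
\[
d(A,S^{-1}AS)\le n^{-2}\|F_{S'}(A)\|_1+n^{-2}\lesssim\rho\log^3n .
\]
As $g\ge n$ and there are at most $n^n$ patterns, a union bound completes the proof.
\end{proof}

\subsection{Lower bound}
\label{sec:lower}

The constraints defining $\Gamma(A)$ are nonlinear, and we prove Theorem~\ref{thm:lower} without solving them. We conjugate $A$ by a small random element of $\cG$. The resulting matrix $M$ usually has negative entries, but it lies in a set of volume $e^{O(g-n)}$. Its density therefore cannot be very small, which means that many transformations carry $M$ back into $\cP$. They are too many for all their images to be close to relabelings of $A$. The details are in Appendix~\ref{app:lower}.

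\section{Learning a Typical Aliased HMM}
\label{sec:learn}

Suppose that we observe $T$ outputs and that the output parameters of the $n$ states are known. Call a sequence of fitted $n$-state HMMs with these parameters \emph{consistent in law} if almost surely all their finite dimensional output distributions converge to those of $H$. Maximum likelihood has this property under the conditions of \citet{leroux}.

\begin{corollary}
Assume (A1--A2) and $m\ge2$. With probability at least $1-n^{-n}$ over $A$, the transition matrices $\hat A_T$ of any estimator that is consistent in law satisfy
\[
\limsup_{T\to\infty}d(A,\hat A_T)\le C\rho\log^3n\quad\text{almost surely.}
\]
\end{corollary}

\begin{proof}
The fitted matrices and stationary distributions range over a compact set, and each limit point is equivalent to $H$. Apply Lemma~\ref{lem:equiv} and Theorem~\ref{thm:upper}.
\end{proof}

Conversely, by the triangle inequality, no estimator has a worst-case limiting error below $\amb(A)/2$ over the models equivalent to $H$. Theorem~\ref{thm:lower} thus bounds from below an error that additional data cannot remove.

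\medskip
\noindent\textbf{Remark.}
These results concern the information in the output law, and they control an average over states. They give neither a sample complexity nor an efficient algorithm. Indeed, \citet{sharan} showed that some HMMs with few outputs and many transitions cannot be learned from polynomially many samples.

\appendix

\section{Proofs for Section~\ref{sec:feas} (The Feasible Region)}

\begin{proof}[Proof of Lemma~\ref{lem:equiv}]
Let $I_a$ be the coordinate projection onto class $a$. By (A1), two HMMs are equivalent iff they give the same probability $\one^\tran I_{a_t}A\cdots AI_{a_0}\pi$ to every word of classes.

If $S\in\Gamma(A)$, then $S^{-1}AS$ is stochastic. For $A>0$ its eigenvalue $1$ is simple, so its stationary distribution is $S^{-1}\pi$. Since $S$ commutes with every $I_a$, the word probabilities are unchanged.

For the converse, let $\mathbf O$ have rows $\one^\tran I_{a_t}A\cdots AI_{a_0}$, and let $\mathbf R$ have columns $I_{a_t}A\cdots AI_{a_0}\pi$, both indexed by all nonempty words. Consider first the cyclic permutation that runs through the classes one after another. As $m\ge2$, a state of this chain is determined by the next $n$ classes, and also by the previous $n$. Hence $\mathbf O$ and $\mathbf R$ have rank $n$. For irreducible $A$, the vector $\pi$ is proportional to a column of the adjugate of $I-A$. Thus full rank is implied by the non-vanishing of a nonzero polynomial in $A$, and it holds almost everywhere.

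Now let $H'$ be equivalent to $H$, with at most $n$ states. The entries of $\mathbf{OR}$, $\mathbf OA\mathbf R$, $\mathbf OI_a\mathbf R$ and $\one^\tran\mathbf R$ are zeros or word probabilities, so they are the same for $H'$. From $\mathbf O'\mathbf R'=\mathbf{OR}$ we see that $H'$ has $n$ states, and that $\mathbf O'=\mathbf OS$ and $\mathbf R'=S^{-1}\mathbf R$ for an invertible $S$. The other identities give $A'=S^{-1}AS$, $I_a'=S^{-1}I_aS$ and $\one^\tran S=\one^\tran$. In particular $I_a'$ and $I_a$ have equal rank. After reordering the states of $H'$ they are equal, and then $S$ is block diagonal.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
For $i,j\le n-2$, let $\alpha_j=A_{n-1,j}/(A_{n-1,j}+A_{nj})$, and put $r_1=\min_iA_{i,n-1}/A_{in}$ and $r_2=\min_iA_{in}/A_{i,n-1}$. As in \citet[Theorem~2]{weiss}, when $r_1,r_2<1$ the entries of $S^{-1}AS$ outside the aliased $2\times2$ block are non-negative exactly on the rectangle
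\[
\Big[\max_j\alpha_j,\ 1+\frac{r_1}{1-r_1}\Big]\times\Big[-\frac{r_2}{1-r_2},\ \min_j\alpha_j\Big].
\]
The columns of $A$ are normalized vectors of independent exponentials. Hence the $\alpha_j$ are independent and uniform on $[0,1]$. Up to a common factor $1+o_P(1)$, the ratios $A_{i,n-1}/A_{in}$ equal $u_i/(1-u_i)$ for a second, independent uniform sample. The limit law follows from that of the extremes of the two samples. On this rectangle the four remaining entries change by $O_P(n^{-2})$, while their reciprocals are $O_P(n)$. They therefore stay positive with probability tending to one.
\end{proof}

\section{Proofs for Section~\ref{sec:upper} (Upper Bound)}

\subsection{Preliminaries}

We may assume throughout that $n$ is large. We use the following known facts.
\begin{itemize}
\item[(F1)] A log-concave density defines a log-concave measure, and affine images of such measures are log-concave \citep{prekopa}. A real log-concave variable satisfies $\Pr(|\xi|>t\,\E|\xi|)\le2e^{-ct}$ \citep{borell}.
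\item[(F2)] A log-concave density on $\R^r$ with mean zero and identity covariance is at most $2^{8r}r^{r/2}$, and at most $1$ if $r=1$ \citep{lovasz}. For $r=2$ it is at most $Ce^{-c|x|}$ \citep[Theorem~2]{kim}.
\item[(F3)] A random vector $W$ whose relative entropy with respect to a product of standard exponentials is $D$ can be coupled with a vector $G$ of that product law so that $\E\sum_i\min\{|W_i-G_i|,|W_i-G_i|^2\}\lesssim D$. This is proved by \citet{talagrand} for two-sided exponentials. Our version follows by attaching independent signs.
\end{itemize}
Testing relative entropy against linear functions gives $h(\xi)\ge\E\xi-1-\log\E\xi$. Hence
\begin{equation}
\label{eq:mean}
|\E\xi-1|\lesssim\sqrt{h(\xi)}+h(\xi).
\end{equation}

Each $S\in\cG$ preserves $\one^\perp$ and acts trivially on the quotient, so its restriction $S_0$ to $\one^\perp$ has $\det S_0=\det S$. On matrices with zero column sums, conjugation by $S$ acts as $S_0^{-1}\otimes S^\tran$. Consequently,
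\begin{equation}
\label{eq:jac}
A\mapsto S^{-1}AS\quad\text{multiplies $\nu$-volume by }|\det S|^{-1}.
\end{equation}

Below, $e=(i,j)$ denotes a position in an $n\times n$ matrix, and also the corresponding unit vector of $\R^{n^2}$.

\begin{lemma}
\label{lem:marg}
Let $A$ have a log-concave law on $\cP$ whose relative entropy with respect to $\nu$ is at most $D$, where $D\ge n$. Put $W=nA$ and $h_e=h(W_e)$. Then $\sum_eh_e\lesssim D$, and $W$ can be coupled with a matrix $G$ of independent standard exponentials so that
\[
\sum_{e:\,h_e\le1}\|W_e-G_e\|_2^2\lesssim D\log n .
\]
\end{lemma}

\begin{proof}
We first use a comparison from \citet{diaconis}. Under the uniform law, $r\le\lceil n/2\rceil$ entries of one column of $W$, with sum $s$, have density $\frac{(n-1)!}{q!\,n^r}(1-s/n)_+^{q}$, where $q=n-1-r$. Its ratio to $e^{-s}$ is largest at $s=r+1$, where it equals
\[
\frac{n!\,e^n}{n^n}\cdot\frac{q^q}{q!\,e^q}\le C .
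\]
Thus the upper and lower halves of $W$ each have relative entropy at most $D+Cn$ with respect to independent exponentials. Relative entropy with respect to a product law is superadditive, so $\sum_eh_e\lesssim D$.

Next, multiply the columns of $A$ by independent Gamma$(n,1)$ variables, and call the result $\widehat W$. For uniform $A$ this produces independent exponentials, so $\widehat W$ has relative entropy at most $D$ with respect to them. Let $G$ be given by (F3).

If $h_e\le1$, then $W_e$ has exponential tails with absolute constants, by (F1) and \eqref{eq:mean}. In particular $\|\widehat W_e-W_e\|_2^2=\|W_e\|_2^2/n\lesssim1/n$. Writing $\psi(x)=\min\{|x|,x^2\}$ and truncating at $C\log n$, we get
\[
\|W_e-G_e\|_2^2\lesssim\log n\cdot\E\psi(W_e-G_e)+n^{-2}
\lesssim\log n\,\big(\E\psi(\widehat W_e-G_e)+1/n\big).
\]
Summing over $e$ proves the claim.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:pair}}

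For small $\epsilon_0$, the variance of $\xi$ lies between two positive constants, by Pinsker's inequality, (F1) and \eqref{eq:mean}. Write
\[
\xi'=\lambda\xi+b+Z,
\]
where $Z$ is centered and uncorrelated with $\xi$. Put $\delta=\|Z\|_2$ and $w=|b|+\delta$. Since $\|\xi-\xi'\|_2\le\epsilon_0$, we have $|\lambda-1|+w\lesssim\epsilon_0$. It suffices to prove $w\lesssim h$. Indeed, $\|\xi'-\lambda\xi\|_2\le w$, and the bound on $\lambda$ then follows from $\lambda\E\xi=\E\xi'-b$ and \eqref{eq:mean}.

Assume $w>0$, and let $t=aw$ for a small absolute constant $a\le1/4$. We first show that $\xi$ and $\xi'$ are rarely both below $t$. On that event, $(\xi,Z)$ lies in the rectangle $\{0\le u\le t,\ |z+b|\le2t\}$, on which $\delta+|z|\ge w/2$. If $\delta=0$, the event is null. Otherwise, by (F2), the density of $(\xi,Z)$ on the rectangle is at most
\[
\frac C\delta\,e^{-c|z|/\delta}\lesssim\frac1{\delta+|z|}\le\frac2w .
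\]
For sufficiently small $a$ we therefore have
\begin{equation}
\label{eq:both}
\Pr(\xi\le t,\ \xi'\le t)\le Ct^2/w\le0.1\,t .
\end{equation}

Next, the function $\phi(s)=\Pr(\xi>s,\ \xi'>s)$ is log-concave, and $\phi(0)=1$. By the inequalities of Chebyshev and Pinsker, for small $\epsilon_0$,
\[
\phi(1)\ge\Pr(\xi>1+\sqrt{\epsilon_0})-\epsilon_0\ge e^{-1.1}.
\]
We may assume $t\le0.1$, so $\phi(t)\ge\phi(1)^t\ge1-1.1\,t$. Together with \eqref{eq:both}, this gives
\[
\Pr(\xi\le t)+\Pr(\xi'\le t)\le1.2\,t .
\]
One of the two variables thus gives $[0,t]$ probability at most $0.6\,t$, whereas the exponential law gives it at least $0.9\,t$. Relative entropy dominates squared Hellinger distance, so $h\ge(\sqrt{0.9}-\sqrt{0.6})^2\,t\ge cw$. \qed

\subsection{Proof of Lemma~\ref{lem:core}}

Put $D=\KL(\mu\,\|\,\nu)+\big|\log|\det S|\big|+n$, which we may assume finite, and $\Delta=D\log n$. For operators on $\R^{n^2}$, write $M\approx M'$ if $\srk(M-M')\lesssim\Delta$. This relation can be chained a bounded number of times, and it is preserved under multiplication by operators of bounded norm. We also use two further properties.
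\begin{itemize}
\item[(a)] If $M\approx M'$ and both have bounded norm, then $\|M-M'\|_F^2\lesssim\Delta$.
\item[(b)] If $M\approx V$ for an isometry $V$, then $\sum_i\min\{(s_i(M)-1)^2,1\}\lesssim\Delta$.
\end{itemize}
Property (a) is immediate. For (b), apply Mirsky's inequality to the part of $M-V$ with small Frobenius norm, and singular value interlacing to the part with small rank.

\paragraph{Step 1: Two exponential coordinate systems.}
Let $A\sim\mu$, $W=nA$ and $W'=nA^S$. By \eqref{eq:jac}, the law of $A^S$ has relative entropy
\[
\KL(\mu\,\|\,\nu)+\log|\det S|+n(n-1)\log(1+n^{-3})\le D .
\]
Apply Lemma~\ref{lem:marg} to $A$ and to $A^S$. This gives entropies $h_e,h'_e$ and matrices $G,G'$, which we realize on a common probability space. Let $Q=S^{-\tran}\otimes S$, and define operators from $\R^{n^2}$ to $L^2$ by
\[
Ue=W_e-\E W_e,\qquad U'=UQ,\qquad Ve=G_e-1,\qquad V'e=G_e'-1 .
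\]
Then $U'e=(1+n^{-3})(W_e'-\E W'_e)$, and $V,V'$ are isometries. Only $O(D)$ positions have $h_e>1$ or $h'_e>1$. Hence $U\approx V$ and $U'\approx V'$.

By (b), the inequalities $\|U'x\|_2\le2|x|$ and $\|UQx\|_2\ge|Qx|/2$ hold on a subspace of codimension $O(\Delta)$. On it, $|Qx|\le4|x|$. Thus there is $Q_1$ with $\|Q_1\|\le4$ and $\rank(Q-Q_1)\lesssim\Delta$, and
\begin{equation}
\label{eq:VQ}
V'\approx UQ\approx UQ_1\approx VQ_1\approx VQ .
\end{equation}

\paragraph{Step 2: Matching the entries.}
Fix a small absolute $\epsilon>0$. By \eqref{eq:VQ} and (a), all but $O(\Delta)$ positions $e$ satisfy $\|V'e-Vq\|_2\le\epsilon$, where $q=Q_1e$. For such $e$ we have $|q|\le1+\epsilon$. The third moments of $V'e$ and $Vq$ are $2$ and $2\sum_fq_f^3$. Their fourth moments are bounded, so by Cauchy--Schwarz the third moments differ by $O(\epsilon)$. It follows that $q_f\ge1-C\epsilon$ for some $f=\varphi(e)$, and so
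\[
\|G_e'-G_{\varphi(e)}\|_2\lesssim\sqrt\epsilon .
\]
The map $\varphi$ is injective, because distinct entries of $G'$ are at distance $\sqrt2$.

Discard $O(\Delta)$ further positions, so that each of $h'_e$, $h_{\varphi(e)}$, $\|W_e'-G_e'\|_2$ and $\|W_{\varphi(e)}-G_{\varphi(e)}\|_2$ is at most $\epsilon$. Let $\cE$ be the remaining set. For $e\in\cE$, Lemma~\ref{lem:pair} applies to the log-concave pair $(W_{\varphi(e)},W_e')$ and gives $\lambda_e$ with
\begin{equation}
\label{eq:match}
\|W'_e-\lambda_eW_{\varphi(e)}\|_2+(\lambda_e-1)^2\lesssim h_e'+h_{\varphi(e)} .
\end{equation}
Extend $\varphi$ to a permutation of all positions, with matrix $P$. By \eqref{eq:match}, $U'\approx UP$. Therefore $VQ\approx V'\approx U'\approx UP\approx VP$, that is, $Q\approx P$.

\paragraph{Step 3: Matching the states.}
The singular values of $Q$ are the ratios $s_j(S)/s_i(S)$. By (b) and averaging over $i$, there is $s>0$ with
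\[
\sum_j\min\{(s_j(S)/s-1)^2,1\}\lesssim\Delta/n .
\]
Let $O$ be the orthogonal polar factor of $S$, which is block diagonal. Obtain $\tilde S$ from $S/s$ by replacing each singular value outside $[1/2,2]$ by $1$, and put $\tilde Q=\tilde S^{-\tran}\otimes\tilde S$. Then
\[
\|\tilde S^{\pm1}\|\le2,\qquad
\|\tilde S-O\|_F^2+\|\tilde S^{-\tran}-O\|_F^2\lesssim\Delta/n,\qquad
\rank(Q-\tilde Q)\lesssim\Delta .
\]
Hence $O\otimes O\approx P$, and by (a), $\langle O\otimes O,P\rangle\ge n^2-C\Delta$.

Let $o_j=\max_i|O_{ij}|\le1$. The last inner product is at most $(\sum_jo_j)^2$, so $\sum_j(1-o_j)\lesssim\Delta/n$. The columns with $o_j>0.8$ attain their maxima in distinct rows. Thus $\|O-\tilde\Pi\|_F^2\lesssim\Delta/n$ for a block diagonal signed permutation matrix $\tilde\Pi$.

If $\tilde\Pi$ has $n_+$ positive and $n_-$ negative entries, then $\tilde\Pi\otimes\tilde\Pi$ has $2n_+n_-$ entries equal to $-1$. Since $\|\tilde\Pi\otimes\tilde\Pi-P\|_F^2\lesssim\Delta$, we get $\min\{n_+,n_-\}\lesssim\Delta/n$. Changing the sign of $\tilde S$ does not affect $\tilde Q$. We may therefore assume that $\|\tilde S-\Pi\|_F^2\lesssim\Delta/n$ for a relabeling $\Pi$.

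It follows that $Q\approx\Pi\otimes\Pi$, and by the definition of $\Pi_S$ also $Q\approx\Pi_S\otimes\Pi_S$. By (a), the two relabelings differ at $O(\Delta/n)$ states, so we may take $\Pi=\Pi_S$. Replacing $S$ by $S\Pi_S^\tran$ only permutes the rows and columns of $W'$. We may thus assume that $F_S(A)=W'-W$ and
\begin{equation}
\label{eq:near}
\|\tilde S-I\|_F^2\lesssim\Delta/n,\qquad\|\tilde Q-I\|_F^2\lesssim\Delta .
\end{equation}
Now $P\approx I$. After removing $O(\Delta)$ more positions, $\varphi(e)=e$ on $\cE$. By \eqref{eq:mean},
\begin{equation}
\label{eq:bad}
\sum_{e\notin\cE}\E(W_e+W_e')\lesssim\Delta .
\end{equation}

\paragraph{Step 4: The scale factors.}
Set $\lambda_e=1$ for $e\notin\cE$. In view of \eqref{eq:match} and \eqref{eq:bad}, it remains to show that $\sum_e|\lambda_e-1|\lesssim\Delta$.

Let $\Lambda=\operatorname{diag}(\lambda_e)$ and $M=\tilde Q-\Lambda$. By \eqref{eq:match} and \eqref{eq:near}, $\|M\|\lesssim1$ and $\|M\|_F^2\lesssim\Delta$. For $e\in\cE$ define $\tilde Ue=Ue$ and $Ne=U'e-\lambda_eUe$. For $e\notin\cE$ define $\tilde Ue=Ve$ and $Ne=0$. Then $\|\tilde U-V\|_F^2\lesssim\Delta$. The norms of the columns of $N$ are bounded and sum to $O(D)$, so $\|N\|_*+\|N\|_F^2\lesssim D$.

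Both $\tilde U\tilde Q$ and $\tilde U\Lambda+N$ differ from $U'$ by operators of rank $O(\Delta)$. Hence $\tilde UM-N$ has rank $O(\Delta)$. Its Frobenius norm is at most $\|M\|_F+\|\tilde U-V\|_F\|M\|+\|N\|_F\lesssim\sqrt\Delta$, so its nuclear norm is $O(\Delta)$. Therefore
\[
\sum_e|\tilde Q_{ee}-\lambda_e|\le\|VM\|_*
\le\|\tilde UM-N\|_*+\|N\|_*+\|\tilde U-V\|_F\|M\|_F\lesssim\Delta .
\]

Write $\tilde S=I+X$ and $x_j=X_{jj}$. For $e=(i,j)$ we have $\tilde Q_{ee}=(\tilde S^{-1})_{ii}(1+x_j)$, where $\tilde S^{-1}=I-X+X^2\tilde S^{-1}$. By \eqref{eq:near}, $\|X^2\tilde S^{-1}\|_*\lesssim\Delta/n$ and $\sum_{ij}|x_ix_j|\lesssim\Delta$. Thus
\begin{equation}
\label{eq:additive}
\sum_{i,j}\big|\lambda_{ij}-1-(x_j-x_i)\big|\lesssim\Delta .
\end{equation}

Finally, we use that each column of $W'-W$ sums to zero. For $e\in\cE$, \eqref{eq:mean} and \eqref{eq:match} give $\E(W_e'-W_e)=\lambda_e-1+O(h_e+h'_e)$. With \eqref{eq:bad}, this yields $\sum_j|\sum_i(\lambda_{ij}-1)|\lesssim\Delta$. By \eqref{eq:additive}, $n\sum_j|x_j-\bar x|\lesssim\Delta$, where $\bar x$ is the average of the $x_j$. Hence $\sum_{ij}|x_j-x_i|\lesssim\Delta$, and a second use of \eqref{eq:additive} gives $\sum_e|\lambda_e-1|\lesssim\Delta$. \qed

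\subsection{Proof of Lemma~\ref{lem:tail}}

Let $M_r=\int_{K_S}\|F_S\|_1^r\,d\nu$. We can write $\|F_S\|_1$ as a sum of $2n^2$ positive parts of affine functions, each at most $n$ on $K_S$. Hence $\|F_S\|_1^r$ is a sum of $(2n^2)^r$ log-concave functions, each at most $n^r$ on $K_S$.

Let $w_\alpha$ be their integrals over $K_S$. When $w_\alpha>0$, let $\mu_\alpha$ be the corresponding probability measure. It is log-concave, and $\KL(\mu_\alpha\,\|\,\nu)\le\log(n^r/w_\alpha)$. For $r<p$, Lemma~\ref{lem:core} and Jensen's inequality give
\begin{align*}
M_{r+1}=\sum_\alpha w_\alpha\,\E_{\mu_\alpha}\|F_S\|_1
&\lesssim\log n\sum_\alpha w_\alpha\Big(\log\frac{n^r}{w_\alpha}+p\Big)\\
&\le M_r\log n\,\Big(\log\frac{(2n^3)^r}{M_r}+p\Big)
\lesssim p\log^2n\cdot\max\{M_r,1\}.
\end{align*}
As $M_0\le1$, we obtain $M_p\le(Cp\log^2n)^p$. The claim follows from Markov's inequality. \qed

\subsection{Proof of Lemma~\ref{lem:net}}

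\paragraph{Ill-conditioned transformations.}
For $S\in\cG$, let $x_1\ge\dots\ge x_n$ and $y_1\ge\dots\ge y_{n-1}$ be the logarithms of the singular values of $S$ and of $S_0$. They satisfy $x_i\ge y_i\ge x_{i+1}$ and $\sum x_i=\sum y_i$. Put $x_*=x_{\lceil n/2\rceil}$, $\ell=3\log n$ and
\[
\Phi(S)=\sum_j(x_j-x_*-\ell)_++\sum_i(x_*-y_i-\ell)_+ .
\]

The singular values of $S_0^{-1}\otimes S^\tran$ are $e^{x_j-y_i}$. Suppose that $r$ of them exceed $e^\ell$, and project $A$ onto the corresponding right singular vectors. Since $\|S^{-1}AS\|_F\le2\sqrt n$ on $K_S$, the projection of $K_S$ lies in a box with sides $4\sqrt n\,e^{y_i-x_j}$. The uniform law on $\cP$ has covariance $I/(n(n+1))$ within its affine hull. By (F2), the density of its projection is at most $(Cn^2)^r$. Thus
\begin{equation}
\label{eq:decay}
\nu(K_S)\le\exp\Big(-\sum_{i,j}(x_j-y_i-\ell)_+\Big)\le e^{-n\Phi(S)/6}.
\end{equation}
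The second inequality holds because at least $n/3$ of the $y_i$ are at most $x_*$, and at least $n/3$ of the $x_j$ are at least $x_*$.

We next bound the $x_j$ in terms of $\Phi=\Phi(S)$. There are at least two blocks, and each has eigenvalue $1$. Hence $x_{n-1}\le0\le x_1$, which gives $|x_*|\le\Phi+\ell$. Also,
\[
-x_n=\sum_{i<n}(x_i-y_i)\le x_1-y_{n-1}\le\Phi+2\ell .
\]
Together with $x_i\ge y_i$, these bounds imply
\begin{equation}
\label{eq:sv}
\max_j|x_j|\le2(\Phi+\ell),\qquad\sum_j(|x_j-x_*|-3\ell)_+\le3\Phi .
\end{equation}

\paragraph{The net.}
Let $\cB$ be the set of block diagonal matrices $I+X$ with all $|X_{ij}|\le n^{-10}$. Choose a maximal $\cN\subset\cG$ such that the sets $S\cB$, $S\in\cN$, are disjoint. For every $S\in\cG$ there is then $S'=S(I+Y)\in\cN$ with $\|Y\|\le3n^{-9}$. If $S\in\Gamma(A)$, then $\|S^{-1}AS\|\le\sqrt n$, so the entries of $S'^{-1}AS'$ and $S^{-1}AS$ differ by at most $n^{-8}$. Consequently $A\in K_{S'}$ and $\|A^{S'}-S^{-1}AS\|_1\le1/n$.

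We count the elements of $\cN$ using the Haar measure $\prod_a|\det S_a|^{-k_a}dS_a$ on $\prod_aGL(k_a)$. Each set $S\cB$ has measure at least $n^{-10g}$. The log singular values of each block of its elements are within $1$ of those of $S$. By the Jacobian formula for the singular value decomposition, the log singular values of a $k\times k$ block have Haar density at most $C^{k^2}\prod_{i<j}e^{|x_i-x_j|}$. If $\Phi(S)\le u$, then by \eqref{eq:sv} the sum of $|x_i-x_j|$ over pairs within blocks is at most $3\ell g+3u\max_ak_a$. Integrating over the cube $\max_j|x_j|\le2(u+\ell)+1$, and using $g\ge n$, we get
\begin{equation}
\label{eq:count}
\log\big|\{S\in\cN:\Phi(S)\le u\}\big|\le Cg\log n+0.03\,nu+n\log(1+u).
\end{equation}

Let $u_0=\lceil C_2(g/n)\log n\rceil$ and $\cN_0=\{S\in\cN:\Phi(S)\le u_0\}$. For large $C_2$, \eqref{eq:decay} and \eqref{eq:count} give
\[
\sum_{S\in\cN\setminus\cN_0}\nu(K_S)\le\sum_{u\ge u_0}e^{Cg\log n-nu/10}\le n^{-3g}.
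\]
Outside an event of this probability, the element $S'$ found above always lies in $\cN_0$. The bounds on $|\cN_0|$ and on the determinants follow from \eqref{eq:count} and \eqref{eq:sv}. \qed

\section{Proofs for Section~\ref{sec:lower} (Lower Bound)}
\label{app:lower}

We prove Theorem~\ref{thm:lower}. We may assume $g>n$. Let $c_0\le1/16$ be a small absolute constant.

\paragraph{A random transformation.}
Choose disjoint sets $B_1,B_2,\dots$, each contained in a class, with sizes $2\le b_a\le c_0n$, such that
\[
\sum_ab_a\le n/2\qquad\text{and}\qquad r:=\sum_ab_a(b_a-1)\ge c\,(g-n).
\]
If some class is larger than $c_0n$, a single subset of it suffices. Otherwise, take the classes of size at least two in decreasing order of size, for as long as their total is at most $n/2$. Either all are taken or they cover at least $n/4$ states, and in both cases $r\ge(g-n)/4$. Let $R$ be the set of remaining states. Put $\delta_i=b_a/n$ for $i\in B_a$ and $\delta_i=0$ for $i\in R$. For $e=(i,j)$ put $\delta_e=\delta_i+\delta_j$, so that $\sum_e\delta_e\le4r$.

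Let $X$ have independent columns $X_{\cdot j}$, with $X_{\cdot j}=0$ for $j\in R$. For $j\in B_a$, let $X_{\cdot j}$ be a centered Gaussian with covariance $(b_a/n^2)I$ on the zero-sum vectors supported in $B_a$. The block on $B_a$ has norm at most $(\sqrt{b_a}/n)(2\sqrt{b_a}+\sqrt n)\le1/2$, except with probability $e^{-n/2}$. Let $\gamma$ be the law of $I+X\in\cG$ conditioned on $\|X\|\le1/2$. For large $n$, it is at most twice the unconditioned law.

Draw $S_1=I+X$ from $\gamma$, independently of $A$, and set
\[
M=S_1AS_1^{-1},\qquad q(M)=\gamma\{S:S^{-1}MS\in\cP\}.
\]
We show that $q(M)$ is typically not too small, and that small ambiguity would make it smaller.

\paragraph{The negative entries of $M$.}
Condition on $X$. Put $X'=S_1^{-1}-I=-S_1^{-1}X$ and $A_0=A-J/n$. Since $JX'=0$,
\[
M-A=XJ/n+XA_0+A_0X'+XA_0X' .
\]
For fixed vectors $u,v$ we have $\|u^\tran A_0v\|_2\le|u||v|/n$. Therefore, for $e=(i,j)$,
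\[
\|n(M-A)_e\|_2\le s_e:=|(X\one)_i|+|X_{i\cdot}|+3|X_{\cdot j}| .
\]

We claim that $\E(nM_e)_-\lesssim s_e^2$. This is clear if $s_e\ge c$. Otherwise write $nM_e=\lambda\,nA_e+b+Z$, with $Z$ centered and uncorrelated with $A_e$. Then $\lambda\ge1/2$, and $|b|$ and $\sigma=\|Z\|_2$ are $O(s_e)$. By (F2),
\[
\E(nM_e)_-\lesssim\int_\R\int_0^\infty(\lambda u+b+z)_-\,du\ \frac{e^{-c|z|/\sigma}}{\sigma}\,dz\lesssim b^2+\sigma^2 .
\]
If $\sigma=0$, the same bound follows from the bounded density of $nA_e$. This proves the claim. Averaging over $X$ gives $\E(nM_e)_-\lesssim\delta_e^2$.

Define
\[
w(M)=\prod_e\exp\big(-n(M_e)_-/\delta_e\big),
\]
where a factor with $\delta_e=0$ is the indicator of $M_e\ge0$. We have shown that $\E[-\log w(M)]\lesssim r$.

To integrate $w$, consider a column in which a given set of $t$ entries is negative, with total $-v$. Its other entries range over a simplex. They contribute to $\nu$ the factor $\frac{(n-1)!}{(n-t-1)!}(1+v)^{n-t-1}\le n^te^{nv}$. Integration over each negative entry then gives a factor $\delta_e/(1-\delta_e)$. Summing over the sets of negative entries and multiplying over the columns,
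\[
\int w\,d\nu\le\prod_e(1-\delta_e)^{-1}\le e^{8r}.
\]

\paragraph{A lower bound on $q(M)$.}
By \eqref{eq:jac}, the density of $M$ with respect to $\nu$ is
\[
z(M)=\int\mathbf 1\{S^{-1}MS\in\cP\}\,|\det S|^{-1}\,d\gamma(S)\le2^rq(M).
\]
For $L\ge1$ we have $\Pr(z(M)<e^{-Lr}w(M))\le e^{-Lr}\int w\,d\nu\le e^{(8-L)r}$. Also $\Pr(w(M)<e^{-Lr})\lesssim1/L$ by Markov's inequality. Thus, for a suitable $L=L(\epsilon)$, with probability at least $1-\epsilon/2$,
\begin{equation}
\label{eq:qlower}
q(M)\ge e^{-3Lr}.
\end{equation}

\paragraph{An upper bound on $q(M)$.}
With probability $1-o(1)$,
\begin{equation}
\label{eq:l1}
\|A_{R,B_a}v\|_1\ge c|v|\qquad\text{for all $a$ and all $v\in\R^{B_a}$}.
\end{equation}
To see this, write $A$ as a matrix $G$ of independent exponentials divided by its column sums. With probability $1-o(1)$ these sums are all at most $2n$. For a unit vector $u$, (F2) shows that a row of $G_{R,B_a}$ lies in the slab $\{x:|\langle x,u\rangle|\le1/8\}$ with probability at most $1/4$. These slabs have VC dimension $O(b_a)$, and $|R|\ge n/2$. For small $c_0$, the Vapnik--Chervonenkis inequality shows that with probability $1-e^{-cn}$ no slab contains more than half of the rows. Then $\|G_{R,B_a}u\|_1\ge n/32$ for all unit $u$, and a union bound over $a$ gives \eqref{eq:l1}.

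Fix $A$ and $S_1$ satisfying \eqref{eq:l1}, and suppose that $\amb(A)\le\beta r/n^2$. If $S^{-1}MS\in\cP$, then $S_1^{-1}S\in\Gamma(A)$. Hence, for some relabeling $\Pi$,
\begin{equation}
\label{eq:close}
\|S^{-1}MS-\Pi^\tran A\Pi\|_1\le\beta r/n .
\end{equation}

Fix $\Pi$, and let $S=I+Y$ be drawn from $\gamma$. For $j\in B_a$, the rows $R$ of column $j$ of $S^{-1}MS$ equal $(AS_1^{-1}S)_{R,j}$. This is an affine function of $Y_{\cdot j}$ alone. Let $y_j$ minimize its $\ell_1$ distance from $(\Pi^\tran A\Pi)_{R,j}$. By \eqref{eq:l1} and the triangle inequality, this distance is always at least $c|Y_{\cdot j}-y_j|$. So \eqref{eq:close} implies $\sum_{j\notin R}|Y_{\cdot j}-y_j|\le C\beta r/n$.

Let $t=b_a-1$, and let $\omega_t\le(C/\sqrt t)^t$ be the volume of the unit ball of $\R^t$. Under the unconditioned Gaussian law,
\[
\E\,e^{-(n/\beta)|Y_{\cdot j}-y_j|}
\le\Big(\frac{n^2}{2\pi b_a}\Big)^{t/2}\omega_t\,t!\,\Big(\frac\beta n\Big)^t\le(C\beta)^t .
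\]
The dimensions $t$ sum to $r$ over all columns. By independence and Markov's inequality, \eqref{eq:close} has $\gamma$-probability at most $(C\beta)^r$. The number of relabelings is $\prod_ak_a!\le e^{g-n}\le e^{Cr}$, so
\[
q(M)\le(C\beta)^r .
\]
For $\beta=\beta(\epsilon)$ small enough, this contradicts \eqref{eq:qlower}. Hence, for large $n$, with probability at least $1-\epsilon$ we have $\amb(A)>\beta r/n^2\ge c_\epsilon(\rho-1/n)$. \qed

\end{document}
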